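\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cov}{cov}

\begin{document}

\title{\bf ARMA Count Series from Nonlattice\\ Rational Lifetimes: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Koshkin and Cui. It says that a sum of independent copies of a stationary discrete renewal process is a causal and invertible ARMA series, provided the lifetime has a rational probability generating function and is nonlattice, i.e.\ not confined to one residue class modulo any $d\ge2$. We write the spectral density, up to a constant, as the squared coefficient of variation of a random geometric sum, and read both ARMA polynomials from its zeros and poles. The proof includes the absence of common zeros and the formula for the white noise variance. It does not invoke a spectral factorization theorem.
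\end{abstract}

\noindent MSC primary 62M10, secondary 60K05

\section{Introduction}

Time series of counts call for models that keep the observations integer while allowing a wide choice of autocorrelations. Renewal processes supply such models: run several independent copies and record how many of them renew at each time. The construction is due to Blight (1989) and was extended by Cui and Lund (2009). Later work includes Jia et al.\ (2021) on marginal distributions and Zamparo (2021) on the decay of correlations.

Blight expressed the autocovariance generating function through the lifetime distribution and found it to be of ARMA type in examples. Koshkin and Cui (2011) proved this for all nonlattice lifetimes with rational generating functions, and theirs is the only earlier proof known to us. It treats the numerator and the denominator of Blight's formula separately, in four steps. Zeros are located by a theorem on characteristic functions and the maximum modulus principle. Common zeros other than $z=1$ are excluded. A double zero at $z=1$ is extracted by composing and multiplying second order Taylor expansions. Finally, the other zeros of the numerator are sorted into real pairs and complex quartets. Quoting the Fej\'er--Riesz theorem (Fej\'er, 1916) would replace the last step but leave the first three.

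We work with the rational function as a whole. If $L$ is the lifetime, then on the unit circle this function is a constant multiple of
\[
\frac{\Var S_z}{|E S_z|^2},\qquad S_z=1+z+\cdots+z^{L-1}.
\]
This shows that it is positive there when $L$ is nonlattice, and gives its value at $z=1$ because $S_1=L$. So no double zero has to be extracted. We then define the moving average polynomial by the zeros of the function outside the circle, and the autoregressive polynomial by its poles there. These polynomials have no common zeros because a zero is not a pole. The factorization holds because a rational function with no zeros or poles in $\mathbb C\setminus\{0\}$ is a monomial.

The tools are classical, and only the shorter route is claimed here. The spectrum of a renewal process goes back at least to Bartlett (1963), and its value at frequency zero corresponds to the asymptotic variance of the number of renewals in Feller (1949). Splitting the zeros and poles of a rational spectral density along the unit circle is a standard device, see Doob (1953, Ch.~X), and so is reading the poles from the one-sided covariance series, see Smith (2010). From Koshkin and Cui we keep the strict bound on the modulus of the lifetime generating function, the identity \eqref{e:phi}, and the idea of finding the constant at $z=1$. All of these are proved below where they are needed.

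Section~\ref{s2} sets up the count series and Section~\ref{s3} states the theorem. Section~\ref{s4} contains the proof. In Section~\ref{s5} we illustrate it on lifetimes with eventually constant hazard rates, and Section~\ref{s6} concludes.

\section{Renewal count processes}\label{s2}

We use the notation of Koshkin and Cui (2011); for background see Feller (1968, Ch.~XIII). The lifetime $L$ takes values in $\{1,2,\ldots\}$, with probabilities $f_n=\Pr(L=n)$ and generating function $F(z)=Ez^L$. Throughout, $F=P/Q$ is rational, with $P$ and $Q$ real polynomials without common factors. Note that $P(0)=0$. Being bounded in the open unit disc, $F$ has no poles in the closed one. Hence the mean $\mu=F'(1)$ and the variance $\sigma_L^2$ of $L$ are finite.

Let $u_n$ be the probability of a renewal at time $n$ given one at time $0$. Summing over the number of lifetimes that end by time $n$ gives
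\[
U(z):=\sum_{n\ge0}u_nz^n=\frac1{1-F(z)}=\frac{Q(z)}{Q(z)-P(z)},\qquad |z|<1,
\]
and the last fraction is again in lowest terms. We identify such series with their rational continuations.

Let $X_t$, $t\in\mathbb Z$, be the indicator of a renewal at time $t$ in the stationary renewal process with lifetime $L$. Then $EX_t=1/\mu$ and $EX_tX_{t+h}=u_{|h|}/\mu$. The count series $Y_t$ is the sum of $M\ge1$ independent copies of $X_t$. It is stationary with binomial marginals, mean $M/\mu$ and autocovariance
\[
\gamma(h)=\cov(Y_t,Y_{t+h})=\frac M\mu\Big(u_{|h|}-\frac1\mu\Big).
\]

\section{ARMA processes}\label{s3}

Let $B$ denote the backward shift. A stationary series $Y_t$ is an ARMA$(p,q)$ process if
\[
\phi(B)(Y_t-EY_t)=\theta(B)Z_t,
\]
where $Z_t$ is centered and uncorrelated with constant positive variance (white noise), and $\phi$, $\theta$ are real polynomials of degrees $p$, $q$ with constant term $1$. It is causal and invertible if each of $Y_t-EY_t$ and $Z_t$ is a linear combination of present and past values of the other with absolutely summable coefficients. A real rational function $\pi$ with no poles in the closed unit disc defines such a combination $\pi(B)$ through its Taylor series. These filters compose by multiplication, and $\pi(B)$ multiplies the autocovariance generating function $G(z)=\sum_{h\in\mathbb Z}\gamma(h)z^h$ by $\pi(z)\pi(1/z)$ (Brockwell and Davis, 1991, Chs.~3--4).

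As in Koshkin and Cui, the starting point is the formula of Blight (1989). If the possible values of $L$ have greatest common divisor $1$, then $G=(M/\mu)\,g$, where
\begin{equation}\label{e:g}
g(z)=U(z)+U(1/z)-1=\frac{1-F(z)F(1/z)}{[1-F(z)][1-F(1/z)]}.
\end{equation}
We recall the derivation for completeness. For $|z|\le1$ the equality $F(z)=1$ forces $z^L=1$ almost surely, and so $z=1$. Since $F'(1)=\mu$, the function
\[
C(z)=\sum_{h\ge0}\Big(u_h-\frac1\mu\Big)z^h=U(z)-\frac1{\mu(1-z)}
\]
has no poles in the closed disc. Thus the series $G(z)$ converges near the unit circle to $(M/\mu)[C(z)+C(1/z)-C(0)]$, and \eqref{e:g} follows from $C(0)=1-1/\mu$ and $(1-z)^{-1}+(1-1/z)^{-1}=1$.

Following Gnedenko and Kolmogorov (1968), call $L$ \emph{lattice} if $\Pr(L\in a+d\mathbb Z)=1$ for some integers $a$ and $d\ge2$. A nonlattice lifetime has $\sigma_L^2>0$, and \eqref{e:g} applies to it.

\begin{theorem}[Koshkin and Cui]\label{T:main}
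Suppose that $L$ is nonlattice and that $F=P/Q$ is rational and in lowest terms. Then
\[
G(z)=\frac{kM}{\mu}\,\frac{\theta(z)\theta(1/z)}{\phi(z)\phi(1/z)},
\qquad k=\frac{\sigma_L^2\,Q^2(1)}{\theta^2(1)\,Q^2(0)},
\]
where $\phi$ and $\theta$ are real polynomials with constant term $1$, no zeros in $|z|\le1$, and no common zeros. The series $Y_t$ is a causal and invertible ARMA process with these polynomials and white noise variance $kM/\mu$.
\end{theorem}

The word ``nonlattice'' needs a comment. Koshkin and Cui phrase its definition with $a=0$ only, but their proof uses $|F(e^{it})|<1$ for $0<t<2\pi$, which is equivalent to the definition above. The shifts $a$ cannot be omitted. Indeed, let the values of $L$ have greatest common divisor $1$ and lie in $a+d\mathbb Z$ with $d\ge2$, as happens for $f_1=f_3=1/2$. At $\omega=e^{2\pi i/d}$ we have $F(\omega)=\omega^a\ne1$, so $G(\omega)=0$ by \eqref{e:g}. No absolutely summable filter then turns $Y_t-EY_t$ into white noise. Under their standing assumption $0<f_1<1$, Theorem~\ref{T:main} therefore covers every rational $F$ for which its conclusion is true. The proof below does not use that assumption.

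\section{ARMA factorization}\label{s4}

All the probability in the proof is in one lemma. For a complex random variable $W$ we write $\Var W=E|W-EW|^2=E|W|^2-|EW|^2$.

\begin{lemma}\label{L:circle}
Under the assumptions of Theorem~\ref{T:main}, $|F(z)|<1$ for $|z|\le1$, $z\ne1$. The function $g$ is finite and positive on the unit circle, and $g(1)=\sigma_L^2/\mu^2$.
\end{lemma}

\begin{proof}
For $|z|<1$ we have $|F(z)|\le|z|<1$. Let $|z|=1$, $z\ne1$. Then $z^L$ is not almost surely constant, or else $L$ would lie in one coset of the proper subgroup $\{n:z^n=1\}$ of $\mathbb Z$. Hence $1-|F(z)|^2=\Var z^L>0$. Put $S_z=1+z+\cdots+z^{L-1}$. Since $F(1/z)=\overline{F(z)}$ and $1-z^L=(1-z)S_z$, formula \eqref{e:g} reads
\[
g(z)=\frac{\Var(1-z^L)}{|E(1-z^L)|^2}=\frac{\Var S_z}{|ES_z|^2}\in(0,\infty).
\]
As $z\to1$ along the circle, $S_z\to L$ and $|S_z|\le L$. Dominated convergence gives $g(1)=\sigma_L^2/\mu^2>0$.
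\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
List the zeros $a_1,\ldots,a_q$ and the poles $b_1,\ldots,b_p$ of the rational function $g$ in $1<|z|<\infty$, with multiplicities, and set
\[
\theta(z)=\prod_{j=1}^q(1-z/a_j),\qquad \phi(z)=\prod_{j=1}^p(1-z/b_j).
\]
By construction these polynomials have no zeros in $|z|\le1$ and none in common. They are real because $g$ has real coefficients.

By Lemma~\ref{L:circle} and the choice of $\theta$ and $\phi$, the rational function
\[
R(z)=g(z)\,\frac{\phi(z)\phi(1/z)}{\theta(z)\theta(1/z)}
\]
has no zeros or poles in $1\le|z|<\infty$. As $R(1/z)=R(z)$, it has none in $0<|z|\le1$ either. So $R(z)=kz^m$ for a constant $k$ and an integer $m$, and the same symmetry gives $m=0$. This is the factorization.

To find $k$, note that by Lemma~\ref{L:circle} the only pole of $U=1/(1-F)$ in $|z|\le1$ is $z=1$, and it is simple since $F'(1)=\mu\ne0$. In $|z|>1$ the difference $g(z)-U(z)=U(1/z)-1$ is therefore holomorphic, so the poles of $U$ there are the $b_j$, with the same multiplicities. The poles of $U$ are the zeros of $Q-P$, whence
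\begin{equation}\label{e:phi}
Q(z)-P(z)=Q(0)(1-z)\phi(z).
\end{equation}
Dividing by $(1-z)Q(z)$ and letting $z\to1$ gives $\mu=Q(0)\phi(1)/Q(1)$. Thus
\[
k=R(1)=\frac{\sigma_L^2}{\mu^2}\,\frac{\phi^2(1)}{\theta^2(1)}
=\frac{\sigma_L^2\,Q^2(1)}{\theta^2(1)\,Q^2(0)}>0.
\]

Finally, $Z_t=(\phi/\theta)(B)(Y_t-M/\mu)$ has the constant autocovariance generating function $kM/\mu$, so it is white noise. Its definition expresses invertibility. Applying $\theta(B)$ to it gives the ARMA equation, and applying $(\theta/\phi)(B)$ gives causality.
\end{proof}

\section{Binomial ARMA$(p,p-1)$ time series}\label{s5}

The orders in the examples of Koshkin and Cui can also be read from $g$, without finding any roots. Let $p\ge1$, $0<r<1$, and $f_n=f_{p+1}r^{n-p-1}>0$ for $n\ge p+1$, so that the hazard rate is constant after lag $p$. Assume further that $f_1>0$ and $f_{p+1}\ne rf_p$; the latter says that the lag cannot be reduced. This lifetime takes two consecutive values and so is nonlattice. We have
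\[
Q(z)=1-rz,\qquad P(z)=(1-rz)(f_1z+\cdots+f_pz^p)+f_{p+1}z^{p+1}.
\]
Here $P(1/r)\ne0$ and $\deg P=p+1$. Hence $P/Q$ is in lowest terms, and $\deg\phi=p$ by \eqref{e:phi}.

Let $q=\deg\theta$. By Theorem~\ref{T:main}, $g(z)$ is asymptotic to a nonzero multiple of $z^{p-q}$ as $z\to0$. On the other hand, $g$ is the sum of
\[
U(z)-1=f_1z+O(z^2)\qquad\text{and}\qquad U(1/z)=O(z^p).
\]
For $p\ge2$ this gives $p-q=1$. For $p=1$ it gives $1-q\ge1$, so $q=0$. In both cases $Y_t$ is ARMA$(p,p-1)$.

\section{Conclusions}\label{s6}

For a nonlattice lifetime with a rational generating function, the ARMA property of the count series comes from two observations. The autocovariance generating function is a constant multiple of a squared coefficient of variation on the unit circle, and outside the circle it has the same poles as the renewal generating function $U$. The first yields a causal and invertible factorization. The second identifies the autoregressive polynomial, and together they give the white noise variance.

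\end{document}
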